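# When do GANs need two time scales? A dichotomy for primal-dual dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) whose discriminator is linear on features is a convex-concave game in the generated distribution. Yet convergence guarantees for general parametrized generators require the discriminator to learn much faster than the generator. We determine which generators make this requirement unnecessary. Among smooth generators with a nondegenerate tangent kernel, exactly two classes are free of training cycles at every stepsize ratio. For every other generator, training on independent copies of it can reproduce any smooth flow on a torus, although the data are realizable and there is no spurious stationary point. When the tangent kernel depends only on the generator's output, the two classes are mirror descent and a family described by Killing tensors, and bounded trajectories converge to the data in both. Outside them, arbitrary dynamics can be approximated on attractors, with plain weight decay as the regularizer. Softmax generators and linear Gaussian generators fall in this last case.

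## 1 Introduction

GANs (Goodfellow et al., 2014) are trained by letting a generator and a discriminator take gradient steps against each other, and the outcome is very sensitive to the two stepsizes. Anonymous (2018) isolated a tractable class, in which the coupling is linear over the discriminator and the discriminator has a strongly convex regularizer. For this class they showed that the alternating first-order method approaches stationarity when the generator's stepsize is small enough.

This leaves open why a stepsize condition should be needed. The game is convex-concave in the generated distribution, so nonparametric analyses apply (Chen et al., 2018), and the nonparametric flow is stable at every stepsize ratio. Any instability must come from the parametrization. Which parametrizations are safe, and what can happen for the others?

We answer both questions. 1) A generator admits no training cycles if and only if it is *lossless* or *constant-speed*, as defined in Section 2. Every other generator can reproduce all smooth flows on tori. 2) If the tangent kernel is a function of the output, either all bounded trajectories converge to the data, or weight-decay GANs have attractors with essentially arbitrary dynamics. These attractors also trap the discrete algorithm.

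Earlier work falls into three categories. The first imposes a stepsize ratio (Anonymous, 2018; Lin et al., 2020) or is local (Nagarajan & Kolter, 2017). H. Li et al. (2022) showed that a large ratio can be necessary for the local stability of a minimax point. Our obstruction is nonlinear and occurs with realizable data.

The second category exploits hidden convexity. Vlatakis-Gkaragkounis et al. (2021) proved convergence when each output has its own parameters, and Sakos et al. (2023) removed this restriction by changing the algorithm. Z. Li et al. (2022) identified commuting parametrizations with mirror descent. For games, these are sufficient conditions. The potential functions behind our positive results are also classical (Arrow et al., 1958; Feijer & Paganini, 2010), as is the notion of losslessness (Willems, 1972). Our contribution is the converse: no third mechanism exists.

The third category constructs particular nonconvergent games (Hsieh et al., 2021; Letcher, 2021), recently under two-sided Polyak–Łojasiewicz conditions (Mourrat, 2026) and for mean-field dynamics (Mourrat & Pillaud-Vivien, 2026). Universality is known for competing species (Smale, 1976), potential wells (Tao, 2017) and general-sum replicator dynamics (Andrade et al., 2021). Our games are zero-sum, and the generator is given to us: we do not design it.

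Section 2 describes the model. Section 3 states the results, and Section 4 applies them to standard generators. The proofs are in the appendix.

## 2 Generators and min-max problems

### 2.1 GANs with discriminators linear on features

Anonymous (2018) considered $\min_X\max_Y\ h(X)+\langle g(X),Y\rangle-l(Y)$. In a GAN with a discriminator linear on features, $h=0$ and $g$ is the difference between the generated and real feature means.

We describe a **generator** by a smooth map $\mu:\mathcal X\to\mathbb R^n$ that sends its parameters to statistics of the generated distribution, such as moments or probabilities. The parameter space $\mathcal X$ is a Riemannian manifold, usually an open subset of a Euclidean space. Write $\mu_u=\langle u,\mu\rangle$. We assume throughout that the tangent kernel
$$u^\top\Theta(X)v=\langle\nabla\mu_u(X),\nabla\mu_v(X)\rangle$$
is positive definite.

We allow $N$ independently parametrized copies of the generator, as in a conditional GAN with one generator per label. The letter $\mu$ also denotes the product map $\mathcal X^N\to\mathbb R^{nN}$. A **GAN built on $\mu$** is a problem
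$$\min_{X\in\mathcal X^N}\max_{Y}\ f(X,Y)=\langle A(\mu(X)-\nu),Y\rangle-l(Y).\tag{1}$$
Here the data $\nu\in\mu(\mathcal X)^N$ are realizable and the feature matrix $A$ is injective. The regularizer $l$ is smooth and strongly convex, has bounded Hessian, and satisfies $\nabla l(0)=0$. We call (1) a **weight-decay GAN** if $A$ is square and $l(Y)=\frac\lambda2\|Y\|^2$ with $\lambda>0$. This is the model in equation 7 of Anonymous (2018).

Problem (1) has no spurious stationary points. Indeed, $\nabla_Xf=0$ gives $A^\top Y=0$. Then $\nabla_Yf=0$ gives $\langle Y,\nabla l(Y)\rangle=0$, so $Y=0$ and $\mu(X)=\nu$.

### 2.2 Two classes of generators

A **loop** is a piecewise smooth closed path $X(t)$ together with an input $u(t)$ such that $\dot X=-\nabla\mu_{u(t)}(X)$. Its **work** is
$$\mathcal W=\oint\langle\mu(X(t))-\mu(X(0)),u(t)\rangle\,dt .$$
The generator is **lossless** if every loop has zero work.

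Let $T(u,v;w)$ be the derivative of $u^\top\Theta v$ along $\nabla\mu_w$. The generator is **constant-speed** if $T(u,u;u)=0$ everywhere, for all $u$. Equivalently, it moves at constant speed against every fixed discriminator.

The generator is **autonomous** if $\mu$ is a proper map onto an open convex set $\Omega$ and $\Theta(X)=M(\mu(X))^{-1}$ for a smooth matrix field $M$ on $\Omega$. In this case put $\Gamma(a,b;c)=a^\top DM[c]\,b$, so that
$$T(u,v;w)=-\Gamma(\Theta u,\Theta v;\Theta w).$$
An autonomous generator is **Hessian** if $M=\nabla^2R$ for some $R$, or equivalently if $T$ is fully symmetric. Its gradient flow is then mirror descent. It is constant-speed if and only if $\Gamma(v,v;v)\equiv0$, which means that $M$ is a Killing tensor. For example, $v^\top Mv=\|v\|^2+(\mu_1v_2-\mu_2v_1)^2$ on $\mathbb R^2$ is Killing and not Hessian.

## 3 Training dynamics and their classification

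### 3.1 Algorithm description

In Euclidean parameters, and away from constraints, the primal-dual algorithm is
$$X^{r+1}=X^r-\tfrac1\beta\nabla_Xf(X^r,Y^r),\qquad Y^{r+1}=Y^r+\rho\nabla_Yf(X^{r+1},Y^r).\tag{2}$$
As the stepsizes tend to zero with ratio $\kappa=\beta\rho$, it follows the flow
$$\dot X=-\nabla\mu_u(X),\qquad \dot Y=\kappa\big(A(\mu(X)-\nu)-\nabla l(Y)\big),\qquad u=A^\top Y.\tag{3}$$
For an autonomous generator, $\dot\mu=-M(\mu)^{-1}u$, so (3) induces a flow of $(\mu,Y)$.

**Remark 1 (stepsize ratio).** The substitution $Y=\sqrt\kappa Z$ turns (3) into the flow of another GAN with ratio one, and it preserves weight decay. We therefore construct examples with $\kappa=1$. They then exist for every prescribed ratio.

### 3.2 Convergence analysis

We begin with four lemmas. The first explains the two safe classes.

**Lemma 1.** *If $\mu$ is lossless, every loop satisfies $\oint u\,dt=0$ and $\oint\langle\mu-\nu,u\rangle dt=0$ for all $\nu$. For any generator, solutions of (3) satisfy*
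$$\frac d{dt}\frac{\|Y\|^2}{2\kappa}=\langle\mu-\nu,u\rangle-\langle Y,\nabla l(Y)\rangle,\tag{4}$$
$$\frac d{dt}\Big(\frac{\|\dot X\|^2}2+\frac{\|\dot Y\|^2}{2\kappa}\Big)=-\frac12T(u,u;u)-\langle\dot Y,\nabla^2l(Y)\dot Y\rangle.\tag{5}$$

The second lemma shows that if neither identity forces dissipation, training can cycle.

**Lemma 2.** *If $\mu$ is neither lossless nor constant-speed, some GAN built on $\mu$ has a $2\pi$-periodic solution of (3) for which $\mu(X(t))$ and $Y(t)$ are embeddings of the circle and $Y(t)\ne0$.*

To obtain attractors with weight decay, we use resonances between small oscillations around the data. A **resonant system** has complex variables $a_j$, positive integer frequencies $\omega_j$, real detunings $\delta_j$, and equations
$$\dot a_j=(-1+i\delta_j)a_j+Q_j(a).\tag{6}$$
Here $Q_j$ is any real linear combination of the monomials $a_ka_q$ with $\omega_k+\omega_q=\omega_j$ and $a_k\bar a_q$ with $\omega_k-\omega_q=\omega_j$.

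**Lemma 3.** *Let $\mu$ be autonomous and neither Hessian nor constant-speed. For every resonant system there are weight-decay GANs indexed by small $\varepsilon>0$, and affine coordinates on their $(\mu,Y)$-space centered at $(\nu,0)$, with the following property. For every $S>0$, the flow map at time $2\pi\lfloor S/(2\pi\varepsilon)\rfloor$ converges locally in $C^1$, as $\varepsilon\to0$, to the time-$S$ map of (6) extended by uncoupled modes $\dot a=-a$, on the domain of that map.*

**Lemma 4.** *Some resonant system has a normally attracting circle of nonzero equilibria.*

We can now state the main results. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $e^V$ denote the time-one map of a vector field $V$.

**Theorem 1 (all generators).**

*(a) If $\mu$ is lossless or constant-speed, no GAN built on $\mu$ has a nonconstant periodic solution, for any $\kappa>0$.*

*(b) Otherwise, let $V$ be any smooth vector field on any torus $\mathbb T^d$. There are $\varepsilon>0$ and a GAN built on $\mu$ with an embedded invariant torus $\mathbb T\times\mathbb T^d$ on which (3) is exactly*
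$$\dot\varphi=1,\qquad\dot\psi=\varepsilon V(\psi).$$
*On this torus the output $\mu(X)$ determines $(\varphi,\psi)$.*

**Theorem 2 (autonomous generators).** *Let $\mu$ be autonomous.*

*(a) Suppose that $\mu$ is Hessian or constant-speed. For every GAN built on $\mu$ and every $\kappa>0$, each trajectory whose outputs stay in a compact subset of $\Omega^N$ satisfies $(\mu,Y)\to(\nu,0)$.*

*(b) Otherwise, let $V$ be any smooth vector field on $\mathbb T^d$ and let $\delta>0$. There is a weight-decay GAN whose $(\mu,Y)$-flow has an attracting invariant $C^1$ torus $\mathbb T\times\mathbb T^d$ that does not contain $(\nu,0)$. At some time $t_*>0$, the flow map on this torus is $\delta$-close in $C^1$ to $(\varphi,\psi)\mapsto(\varphi,e^V\psi)$.*

*(c) In case (b), suppose that the parameters are Euclidean. There is a nonempty open set of initial points from which algorithm (2), with any sufficiently small $1/\beta=\rho$, stays near this torus forever. Its outputs do not converge to the data.*

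Outside the two classes, therefore, strong concavity, realizable data and the absence of spurious stationary points cannot replace a stepsize condition.

## 4 Examples

### 4.1 The linear Gaussian generator

Let $G(x)=\theta x$, with $x$ standard Gaussian in $\mathbb R^2$ and $\theta$ invertible. The output is the covariance $S=\theta\theta^\top$. For symmetric matrices $U,W,Z$,
$$\Theta(U,W)=4\operatorname{Tr}(UWS),\qquad T(U,W;Z)=8\operatorname{Tr}\big(UW(ZS+SZ)\big).$$
The generator is autonomous, and $T(I,I;I)>0$. Take
$$S=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad U=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad W=\begin{pmatrix}1&3\\3&1\end{pmatrix}.$$
Then $T(U,U;W)=160$ and $T(U,W;U)=64$, so Theorem 2(b) applies with quadratic features and Gaussian data. Since also $\Theta(U,W)=0$, Remark 2 in the appendix gives a periodic orbit already for $N=1$.

### 4.2 Softmax generators

Let $\mu=\operatorname{softmax}(X)$ on at least three symbols, with logits summing to zero. This is a diffeomorphism onto the open simplex, so it is autonomous. Put $\tilde u_j=u_j-\langle\mu,u\rangle$ and $m_u=\sum_j\mu_j^2\tilde u_j$. Then $\Theta(u,v)=\sum_j\mu_j^2\tilde u_j\tilde v_j$, and differentiation gives
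$$T(u,u;w)-T(u,w;u)=m_u\Theta(u,w)-m_w\Theta(u,u).$$
At a nonuniform $\mu$, we can choose a nonconstant $u$ with $m_u=0$ and a $w$ with $m_w\neq0$. Hence the generator is not Hessian. It is not constant-speed either, since the bounded function $\mu_u$ would otherwise grow linearly along its gradient flow. Theorem 2(b) therefore applies to tabular softmax models.

### 4.3 Overparameterized generators

Consider one neuron with both layers trained: $\mu(a,w)=aw$, with $a>0$ and $w\in\mathbb R^2$. The cone $a=\|w\|$ is invariant and maps diffeomorphically onto $\mathbb R^2\setminus\{0\}$. On it, $\Theta=\|\mu\|I+\mu\mu^\top/\|\mu\|$. At $\mu=e_1$,
$$T(e_1,e_1;e_1)=4,\qquad T(e_2,e_2;e_1)=2,\qquad T(e_1,e_2;e_2)=1.$$
Thus $\Theta^{-1}$ is not a Hessian, as Azulay et al. (2021) observed. Some loop on the cone consequently has $\oint u\,dt=-\oint\Theta^{-1}d\mu\neq0$. By Lemma 1, Theorem 1(b) applies.

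It also applies to generic generators with $n\ge2$ and any number $p\ge n$ of Euclidean parameters. Suppose that the Lie brackets of length at least two of $\nabla\mu_1,\nabla\mu_2$ span $\mathbb R^p$ at a point. Chow's theorem for the fields $(\nabla\mu_j,e_j)$ on $\mathcal X\times\mathbb R^2$ then gives a loop with $\oint u\,dt\ne0$. The spanning condition holds at $0$ for $\mu_1=x_1$ and $\mu_2=\sum_kx_1^kx_k$, because $\nabla\partial_1^k\mu_2(0)$ is a nonzero multiple of $e_k$. So this condition and $T(e_1,e_1;e_1)\ne0$ both hold outside a proper algebraic set of Taylor coefficients at any given point.

## 5 Conclusion

We have characterized the generators that can be trained without cycles at every stepsize ratio, and shown that all others support arbitrary dynamics. The results concern worst-case features, and the number of copies depends on the dynamics to be reproduced. For generators that are not autonomous, Theorem 1(a) excludes only periodic orbits, and we do not claim that the tori of Theorem 1(b) attract. Extending Theorem 2 to those generators remains open.

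## References

G. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

Anonymous. Understand the dynamics of GANs via primal-dual optimization. Manuscript under double-blind review, 2018.

K. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

S. Azulay et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. *ICML*, 2021.

X. Chen, J. Wang, and H. Ge. Training generative adversarial networks via primal-dual subgradient methods. *ICLR*, 2018.

W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.*, 1939.

D. Feijer and F. Paganini. Stability of primal-dual gradient dynamics and applications to network optimization. *Automatica*, 2010.

N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 1979.

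M. Ghomi. The problem of optimal smoothing for convex functions. *Proc. AMS*, 2002.

I. Goodfellow et al. Generative adversarial nets. *NIPS*, 2014.

M. Hirsch, C. Pugh, and M. Shub. *Invariant Manifolds*. Springer, 1977.

Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher. The limits of min-max optimization algorithms. *ICML*, 2021.

A. Letcher. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021.

H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: a tight local analysis. *ICML*, 2022.

Z. Li, T. Wang, J. D. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*, 2022.

T. Lin, C. Jin, and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.

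J.-C. Mourrat and L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.

V. Nagarajan and J. Z. Kolter. Gradient descent GAN optimization is locally stable. *NIPS*, 2017.

J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 1956.

I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, and G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. *NeurIPS*, 2023.

J. Sanders, F. Verhulst, and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.

S. Smale. On the differential equations of species in competition. *J. Math. Biol.*, 1976.

T. Tao. On the universality of potential well dynamics. *Dynamics of PDE*, 2017.

E.-V. Vlatakis-Gkaragkounis, L. Flokas, and G. Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. *NeurIPS*, 2021.

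J. C. Willems. Dissipative dynamical systems, part I. *Arch. Rational Mech. Anal.*, 1972.

## A Standard tools

We use LaSalle's invariance principle and the following results.

**Averaging** (Sanders et al., 2007). Let $F(a,t,\varepsilon)$ be smooth and $2\pi$-periodic in $t$, and let $\bar F$ be the time average of $F(\cdot,\cdot,0)$. For $0\le t\le S/\varepsilon$, solutions of $\dot a=\varepsilon F$ are $O(\varepsilon)$-close to those of $\dot a=\varepsilon\bar F$. This is uniform on compact sets of initial points whose averaged solutions exist that long. Applying it together with the variational equation gives closeness in $C^1$.

**Persistence** (Hirsch et al., 1977). A compact normally hyperbolic invariant manifold of a diffeomorphism has a neighborhood $U$ with the following property. For every sufficiently $C^1$-close diffeomorphism, the maximal invariant set in $U$ is a $C^1$-close manifold. It is attracting if the original manifold is normally attracting.

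**Slow flow** (Fenichel, 1979). Let a smooth field $F_0$ vanish on a compact manifold $\mathcal M$. Suppose that at each point of $\mathcal M$, all but $\dim\mathcal M$ eigenvalues of $DF_0$ have negative real part. For smooth $F_1$ and small $\eta$, the field $F_0+\eta F_1$ has a nearby normally attracting invariant manifold. In coordinates from $\mathcal M$, the field on it is $\eta\Pi F_1+O(\eta^2)$ in $C^1$, where $\Pi$ is the spectral projection onto $\ker DF_0$.

**Isometric embedding** (Nash, 1956). Every compact smooth Riemannian manifold embeds smoothly and isometrically in a Euclidean space.

**Controllability** (Chow, 1939). If some vector fields and their iterated brackets span the tangent space at a point, every nearby point can be reached by concatenating their forward and backward flows.

## B Analysis of the primal-dual flow

### B.1 Proof of Lemma 1

Take a loop based at $X_0$, and let $X_s$ be the gradient line of $\mu_e$ through $X_0$. Form a new loop that goes from $X_s$ to $X_0$, runs the old loop, and returns to $X_s$. The outward and return segments cancel in both $\oint u\,dt$ and $\oint\langle\mu,u\rangle dt$. The work therefore changes by
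$$\Big\langle\mu(X_0)-\mu(X_s),\oint u\,dt\Big\rangle=-s\Big\langle\Theta e,\oint u\,dt\Big\rangle+o(s).$$
For a lossless generator this vanishes for all $e$. Hence $\oint u\,dt=0$, and the reference point $\mu(X(0))$ in the work can be replaced by any $\nu$.

Identity (4) follows directly from (3). For (5), use $\|\dot X\|^2=u^\top\Theta u$ and $\dot\mu=-\Theta u$ to obtain
$$\frac d{dt}\frac{\|\dot X\|^2}2=-\langle A\dot\mu,\dot Y\rangle-\frac12T(u,u;u),\qquad\frac d{dt}\frac{\|\dot Y\|^2}{2\kappa}=\langle\dot Y,A\dot\mu-\nabla^2l\,\dot Y\rangle,$$
and add. ∎

### B.2 Proof of Lemma 2

For a smooth $2\pi$-periodic loop with reference output $\nu$, define its correlation
$$C(\tau)=\frac1{2\pi}\int_0^{2\pi}\langle\mu(s)-\nu,u(s+\tau)\rangle\,ds.$$
The correlations of loops run on separate copies add.

#### B.2.1 Shaping the correlation

We construct a loop on finitely many copies, a realizable $\nu$, and numbers $\sigma_1,\dots,\sigma_K>0$ such that $C_*(\tau)=C(\tau)-\sum_j\sigma_j\sin j\tau$ satisfies
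$$C_*(0)>0,\quad C_*'(0)=0,\quad C_*''(0)<0,\quad C_*(\tau)<C_*(0)\ \text{ for }\tau\in\mathbb T\setminus\{0\}.\tag{7}$$

Take a loop with $\mathcal W\neq0$. Reversing it if necessary, assume that $w=\mathcal W/2\pi>0$. Use its starting output as its reference, so that its correlation equals $w$ at $0$.

Fix $\eta>0$ small compared with $w$. Time reparametrization preserves $\mathcal W$ and $\oint u\,dt$. We can thus make the loop smooth and keep it at rest outside a short interval. The constant Fourier coefficient of its correlation is the inner product of the means of $\mu-\nu$ and $u$, so it can be made at most $\eta$ in absolute value. For large $K\ge2$, the correlation is then within $2\eta$ in $C^2$ of
$$\sum_{j=1}^K(c_j\cos j\tau+s_j\sin j\tau).$$
In particular, $w'=\sum_jc_j$ satisfies $|w'-w|\le2\eta$.

We next transfer all the cosine coefficients to the first harmonic. Since $\mu$ is not constant-speed, some $\mu_e$ has a gradient line $\gamma$ on which
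$$b(z)=\mu_e(\gamma(z))-\mu_e(\gamma(0))$$
satisfies $b'(0)>0$ and $b''(0)\ne0$. Every small periodic function $z(t)$ gives an exact loop $X=\gamma(z)$, $u=-\dot z\,e$, for which we use the reference $\mu(\gamma(0))$.

For $1\le j<K$, take $z=\varepsilon\zeta_j$ with $\zeta_j(t)=\sin t+\sin jt+\sin(j+1)t$. The correlation of this loop is
$$\varepsilon^2b'(0)S_j(\tau)-\tfrac12\varepsilon^3b''(0)E_j(\tau)+O(\varepsilon^4)\quad\text{in }C^2,$$
where
$$S_j(\tau)=-\frac1{2\pi}\int\zeta_j(s)\dot\zeta_j(s+\tau)ds,\qquad E_j(\tau)=\frac1{2\pi}\int\zeta_j(s)^2\dot\zeta_j(s+\tau)ds.$$

The function $S_j$ is a positive combination of $\sin\tau$, $\sin j\tau$ and $\sin(j+1)\tau$. The function $E_j$ is a cosine polynomial without constant term, and $E_j(0)=0$. Its degree is exactly $j+1$, because the coefficient of $\cos(j+1)t$ in $\zeta_j^2$ is $-2$ for $j=1$ and $-1$ otherwise.

Hence $E_1,\dots,E_{K-1}$ form a basis of the cosine polynomials of degree at most $K$ that have no constant term and vanish at $0$. Choose nonzero numbers $\lambda_j$ such that
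$$\Big\|w'\cos\tau-\sum_jc_j\cos j\tau+\tfrac12b''(0)\sum_j\lambda_jE_j\Big\|_{C^2}\le\eta.$$

For each $j$, add $L$ copies of the $j$th loop with $\varepsilon=(\lambda_j/L)^{1/3}$. Their total remainder is $O(L^{-1/3})$, while every sine coefficient up to order $K$ grows like a positive multiple of $L^{1/3}$. For large $L$, the total correlation is
$$w'\cos\tau+\sum_j\sigma_j\sin j\tau+\mathcal E(\tau),\qquad\|\mathcal E\|_{C^2}\le4\eta,\quad\sigma_j>4\eta.$$
Move the term $\mathcal E'(0)\sin\tau$ from $\mathcal E$ into $\sigma_1\sin\tau$. Now $C_*'(0)=0$, and $C_*$ is $O(\eta)$-close to $w\cos\tau$ in $C^2$. This proves (7).

#### B.2.2 The discriminator path

Run $J$ copies of the whole collection, shifted in time by the multiples of $2\pi/J$. Add two fixed small loops on $\gamma$, with $z$ proportional to $\cos t$ and to $\sin t$. These two make the total output an embedding of the circle. Denote the total output, reference and input by $\mu(t)$, $\nu$ and $u(t)$. Convergence of Riemann sums gives
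$$J^{-1}\langle\mu(s)-\nu,u(t)\rangle\to C(t-s)\quad\text{in }C^2(\mathbb T^2).$$

Define
$$Y(t)=\vartheta\Big(\big(\sqrt{J\sigma_j/j}\,(\cos jt,\sin jt)\big)_{j\le K},\ u(t)/J\Big),\qquad A^\top=\big(0,\ (J/\vartheta)I\big).$$
Then $A$ is injective and $A^\top Y=u$, so the generator equation in (3) holds. It remains to find $l$ such that
$$\nabla l(Y(t))=P(t):=A(\mu(t)-\nu)-\dot Y(t).$$

Choose $\vartheta>0$ so that $\oint\|\dot Y\|^2dt=\oint\langle\mu-\nu,\dot u\rangle dt$. Since $C'(0)=\sum_jj\sigma_j>0$, this is possible and $\vartheta\to1$ as $J\to\infty$. With this choice, $\langle P,\dot Y\rangle$ has a periodic primitive $\ell$. Normalize it by $\ell(0)=JC_*(0)/2$. By construction,
$$J^{-1}\langle P(s),Y(t)\rangle\to C_*(t-s),\qquad J^{-1}\ell\to C_*(0)/2,$$
both in $C^2$.

Set $D(s,t)=\ell(t)-\ell(s)-\langle P(s),Y(t)-Y(s)\rangle$. Both $D$ and $\partial_tD$ vanish on the diagonal. Moreover, $D/J\to C_*(0)-C_*(t-s)$ uniformly, together with two derivatives in $t$. By (7), for large $J$,
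$$D(s,t)>0\ \ (s\ne t),\qquad\langle\dot P,\dot Y\rangle>0,\qquad0<\ell<\langle P,Y\rangle.\tag{8}$$
Thus $Y$ and $\dot Y$ never vanish. The map $Y$ is injective, since $Y(s)=Y(t)$ would imply $D(s,t)+D(t,s)=0$.

#### B.2.3 The regularizer

The matrix
$$H(t)=\frac{\dot P\dot P^\top}{\langle\dot P,\dot Y\rangle}+I-\frac{\dot Y\dot Y^\top}{\|\dot Y\|^2}$$
is positive definite and satisfies $H\dot Y=\dot P$. For $y$ near the curve, let $Y(t)$ be the nearest point on it and set
$$l_0(y)=\ell(t)+\langle P(t),y-Y(t)\rangle+\tfrac12\langle H(t)(y-Y(t)),y-Y(t)\rangle.$$
The partial derivative of this expression in $t$ is quadratic in $y-Y(t)$. Hence $l_0$ has value $\ell$, gradient $P$ and Hessian $H$ on the curve. Near the origin, set $l_0(y)=\|y\|^2/2$.

Let $\mathcal C=Y(\mathbb T)\cup\{0\}$. By (8), the quantity $l_0(y)-l_0(z)-\langle\nabla l_0(z),y-z\rangle$ is positive for distinct $y,z\in\mathcal C$. It is therefore at least $\frac c2\|y-z\|^2$ on a compact neighborhood $U$ of $\mathcal C$, for some $c>0$. This follows from the positive Hessian for nearby pairs and from compactness for the other pairs. Define
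$$l_1(y)=\max_{z\in U}\Big\{l_0(z)+\langle\nabla l_0(z),y-z\rangle+\frac c2\|y-z\|^2\Big\}.$$
Then $l_1=l_0$ on $U$, and $l_1-\frac c2\|\cdot\|^2$ is convex and Lipschitz.

We smooth $l_1$ as in Ghomi (2002). A mollification $l_2$ of $l_1$ is smooth and $c$-strongly convex, with bounded Hessian. As the mollification radius tends to zero, $l_2\to l_0$ in $C^2$ on compact subsets of the interior of $U$. Let $\chi$ be a cutoff supported in that interior and equal to one near $\mathcal C$. For a small radius,
$$l=l_2+\chi\,(l_0-l_2)$$
is strongly convex and equals $l_0$ near $\mathcal C$. In particular, $\nabla l(0)=0$ and $\nabla l(Y(t))=P(t)$. ∎

### B.3 Proof of Lemma 3

#### B.3.1 Realizing any trilinear form

Fix $m$. Let $\mathcal S$ be the set of finite sums of pullbacks $L^*\Gamma_\nu$, where $\nu\in\Omega$ and $L:\mathbb R^m\to\mathbb R^n$ is linear. Replacing $L$ by $sL$ multiplies the pullback by $s^3$, so $\mathcal S$ is a vector space.

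Since $\mu$ is not constant-speed, rank-one maps $L$ give the cube of every linear form. Thus $\mathcal S$ contains all fully symmetric forms.

Since $\mu$ is not Hessian, at some point there are $v,w$ with
$$\gamma_1:=\Gamma(v,v;w)\ne\gamma_2:=\Gamma(v,w;v).$$
Otherwise, polarization would give $2\Gamma(a,b;c)=\Gamma(a,c;b)+\Gamma(b,c;a)$, which forces full symmetry.

Take $L=s\,\alpha(\cdot)v+t\,\alpha'(\cdot)w$, for arbitrary linear forms $\alpha,\alpha'$. The coefficient of $s^2t$ in $L^*\Gamma$ belongs to $\mathcal S$. It equals $(\gamma_1-\gamma_2)\,\alpha\otimes\alpha\otimes\alpha'$ plus a symmetric form. Hence $\mathcal S$ contains every trilinear form $\Gamma^*$ that is symmetric in its first two arguments.

Stacking the summands gives $N$, a point $\nu\in\Omega^N$ and a map $L:\mathbb R^m\to\mathbb R^{nN}$ with $L^*\Gamma_\nu=\Gamma^*$. Appending pairs of opposite rank-one blocks leaves this pullback unchanged, and can add any positive semidefinite matrix to $L^\top M(\nu)L$. So we may assume that $L^\top M(\nu)L=cI$ with $c>0$. Complete $L$ to a square matrix satisfying the same identity.

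#### B.3.2 Averaging

Let $m$ be the number of modes in (6). Give each additional coordinate the frequency $3\max_{j\le m}\omega_j$ and zero detuning. Put $\hat\omega_j=\omega_j+\varepsilon\delta_j$. Choose $\lambda=2\varepsilon$ and a square matrix $A$ with $L^\top A^\top AL=c\operatorname{diag}(\hat\omega_j^2)$.

In the coordinates $\mu=\nu+\varepsilon cL\xi$ and $L^\top u=\varepsilon c^2v$, the flow is
$$\dot\xi_j=-v_j+\varepsilon\sum_{k,q}\Gamma_{jk;q}v_k\xi_q+O(\varepsilon^2),\qquad\dot v_j=\hat\omega_j^2\xi_j-2\varepsilon v_j.$$
By B.3.1, the entries $\Gamma_{jk;q}=\Gamma_{kj;q}$ with indices at most $m$ can be prescribed freely.

Write $\xi_j+iv_j/\hat\omega_j=iZ_j$ and $Z_j=a_je^{i\omega_jt}$. Then
$$\dot a_j=\varepsilon\Big[(-1+i\delta_j)a_j-e^{-2i\omega_jt}\bar a_j+e^{-i\omega_jt}\sum_{k,q}\frac{\omega_k}4\Gamma_{jk;q}(Z_k+\bar Z_k)(Z_q-\bar Z_q)\Big]+O(\varepsilon^2).$$
Averaging retains the first term and the resonant monomials. No resonance involves an additional coordinate, so those coordinates satisfy $\dot a=-a$ in slow time.

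Consider a resonant triple $\omega_j=\omega_k+\omega_q$ with $k\neq q$. It contributes $a_ka_q$, $a_j\bar a_q$ and $a_j\bar a_k$ to the equations of $a_j$, $a_k$ and $a_q$, respectively. Their coefficients are
$$\frac14\begin{pmatrix}0&\omega_q&\omega_k\\ \omega_q&0&-\omega_j\\ \omega_k&-\omega_j&0\end{pmatrix}\begin{pmatrix}\Gamma_{kq;j}\\ \Gamma_{jq;k}\\ \Gamma_{jk;q}\end{pmatrix}.$$
The displayed matrix has determinant $-2\omega_j\omega_k\omega_q\ne0$. If $k=q$, the coefficients of $a_k^2$ and $a_j\bar a_k$ are
$$\tfrac14\omega_k\Gamma_{jk;k}\qquad\text{and}\qquad\tfrac14\omega_k(\Gamma_{kk;j}-2\Gamma_{jk;k}).\tag{9}$$
These can also be prescribed independently.

Different triples use disjoint entries of $\Gamma$, so we can match every coefficient of (6). Finally, $Z=a$ at multiples of $2\pi$. The averaging theorem gives the claim in the coordinates $Z$. ∎

### B.4 Proof of Lemma 4

Take modes $a$, $b_k$ ($|k|\le K$) and $c$, with frequencies $1$, $2$ and $3$, and consider
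$$\dot a=-a+\bar a\sum_kw_kb_k-2c\bar b_0,\qquad\dot b_k=-(1+iB_k)b_k+a^2,\qquad\dot c=-c+ab_0.\tag{10}$$
The parameters are real, with $w_{-k}=w_k$ and $B_{-k}=-B_k$. Define the real rational function
$$H(s)=\sum_k\frac{w_k}{s+1+iB_k}.$$
If $H(0)=3$, system (10) has the circle of equilibria
$$a=e^{i\varphi},\qquad b_k=\frac{e^{2i\varphi}}{1+iB_k},\qquad c=e^{3i\varphi}.$$

By rotational symmetry, it suffices to linearize at $\varphi=0$. Treat the variations and their conjugates as independent variables. For a spectral parameter $s$ with $\operatorname{Re}s>-1$, eliminate
$$\delta b_k=\frac{2\,\delta a}{s+1+iB_k},\qquad\delta c=\frac{s+3}{(s+1)^2}\,\delta a,$$
and likewise their conjugates. The remaining equations are $F_\pm(s)(\delta a\pm\delta\bar a)=0$, where
$$F_\pm(s)=s+1-2H(s)+\frac{2(s+3)}{(s+1)^2}\pm\Big(\frac4{s+1}-3\Big).$$
The eigenvalues in this half-plane are thus the zeros of $F_+F_-$, counted with multiplicity. Note that $F_-(0)=0$.

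Consider first the target function
$$H_*(s)=\frac{3s+5}{(s+1)^2}-\frac8{s+4}.$$
It satisfies $H_*(0)=3$, and substituting it for $H$ gives
$$F_+(s)=\frac{s^2+2s+8}{s+4},\qquad F_-(s)=\frac{s(s^2+9s+32)}{(s+1)(s+4)}.$$
The only zero of their product in $\operatorname{Re}s\ge-\frac12$ is the simple zero at the origin.

It remains to approximate $H_*$ by an admissible $H$. The function $H_*$ is the Laplace transform of $(3+2t)e^{-t}-8e^{-4t}$, while $H$ is that of $\sum_kw_ke^{-t}\cos B_kt$. The functions $e^{-t/2}\cos Bt$ span a dense subspace of $L^1(0,\infty)$, by the Hahn–Banach theorem and uniqueness of the cosine transform. Hence $H$ can approximate $H_*$ uniformly on $\operatorname{Re}s\ge-\frac12$. A small change of $w_0$ restores $H(0)=3$.

By Rouché's theorem, $F_+F_-$ still has exactly one zero in this half-plane, and it is the zero at $0$. All normal eigenvalues therefore have negative real part. ∎

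### B.5 Proof of Theorem 1

**Part (a).** Consider a periodic solution. If $\mu$ is lossless, integrate (4) over a period and apply Lemma 1 to each copy. This gives $Y\equiv0$, and hence $\dot X\equiv0$. If $\mu$ is constant-speed, integrating (5) gives $\dot Y\equiv0$. Injectivity of $A$ then makes $\mu$ constant, so $\Theta u=0$ and again $\dot X\equiv0$.

**Part (b).** We prescribe a one-form by means of an isometric embedding, a device taken from Tao (2017).

Take $d+1$ independent copies of the GAN and the cycle $(X(t),Y(t))$ of Lemma 2. Give them the phases $\varphi_0=\varphi$ and $\varphi_j=\varphi+\psi_j$. The desired vector field $W$ on $\mathbb T^{d+1}$ has components
$$W_0=1,\qquad W_j=1+\varepsilon V_j(\psi).$$
Write $D_W$ for the derivative along $W$. Set $X_j=X(\varphi_j)$ and $\hat Y_j=W_jY(\varphi_j)$. The generator equations then hold along $W$, because they are linear in the discriminator.

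The discriminator equation can hold for some regularizer only if the one-form
$$\alpha_\varepsilon=\sum_j\big\langle A(\mu(X_j)-\nu)-D_W\hat Y_j,\ d\hat Y_j\big\rangle$$
is exact. At $\varepsilon=0$ it equals $d\sum_jl(Y(\varphi_j))$. We correct the error by adding discriminator coordinates. Define
$$\sigma_\varepsilon=\frac{\alpha_\varepsilon-\alpha_0}\varepsilon+B\langle D_W\hat Y,d\hat Y\rangle,$$
which is smooth in $\varepsilon$ through $0$. Since $\dot Y$ never vanishes, we can fix $B$ so large that $\sigma_\varepsilon(W)>0$ for all small $|\varepsilon|$.

Let $\Pi_W$ be the orthogonal projection onto $W^\perp$ in the flat metric. The formula
$$\mathfrak g_\varepsilon(v,v)=\frac{\sigma_\varepsilon(v)^2}{\sigma_\varepsilon(W)}+\|\Pi_Wv\|^2$$
defines a Riemannian metric with $\mathfrak g_\varepsilon(W,\cdot)=\sigma_\varepsilon$. Apply Nash's theorem to $\mathfrak g_{\varepsilon_0\sin s}+ds^2$ on $\mathbb T^{d+2}$, for a small $\varepsilon_0>0$, and restrict to slices. We obtain maps $Z_\varepsilon:\mathbb T^{d+1}\to\mathbb R^q$, smooth in $\varepsilon$ near $0$, with
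$$\langle D_WZ_\varepsilon,dZ_\varepsilon\rangle=\sigma_\varepsilon.$$

Let $A_0$ be the feature matrix of the product GAN with $q$ zero rows appended. Let $l_0$ be the product regularizer plus $\frac12\|\cdot\|^2$ in the new coordinates. For small $\varepsilon>0$, put
$$Y_\varepsilon=\big(\sqrt{1-B\varepsilon}\,\hat Y,\ \sqrt\varepsilon Z_\varepsilon\big),\qquad A_\varepsilon=\frac{A_0}{\sqrt{1-B\varepsilon}},\qquad P_\varepsilon=A_\varepsilon(\mu-\nu)-D_WY_\varepsilon.$$
The generator equations are unchanged, and now
$$\langle P_\varepsilon,dY_\varepsilon\rangle=\alpha_\varepsilon+B\varepsilon\langle D_W\hat Y,d\hat Y\rangle-\varepsilon\sigma_\varepsilon=\alpha_0=d(l_0\circ Y_0).$$

Set $e_\varepsilon=P_\varepsilon-\nabla l_0\circ Y_\varepsilon$ and $k_\varepsilon=l_0\circ Y_0-l_0\circ Y_\varepsilon$. Both tend to zero in $C^\infty$, and $dk_\varepsilon=\langle e_\varepsilon,dY_\varepsilon\rangle$.

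The map $Y_0$ is an embedding that avoids the origin, and $Y_\varepsilon\to Y_0$ smoothly. Fix a small tubular neighborhood of its image that also avoids the origin. On it, let $\pi_\varepsilon(y)$ be the parameter of the point of $Y_\varepsilon(\mathbb T^{d+1})$ nearest to $y$. Take a fixed cutoff $\chi$ supported there and equal to one near the image of $Y_0$. Define
$$l_\varepsilon(y)=l_0(y)+\chi(y)\Big(k_\varepsilon(\pi_\varepsilon y)+\big\langle e_\varepsilon(\pi_\varepsilon y),\,y-Y_\varepsilon(\pi_\varepsilon y)\big\rangle\Big).$$
The identity for $dk_\varepsilon$ gives $\nabla l_\varepsilon\circ Y_\varepsilon=P_\varepsilon$. The correction is compactly supported away from $0$ and tends to zero in $C^2$. So $l_\varepsilon$ is an admissible regularizer for small $\varepsilon$.

Both equations in (3) now hold along $W$. By Lemma 2, the outputs determine all the phases. ∎

### B.6 Proof of Theorem 2

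**Part (a).** Bounded outputs and strong convexity of $l$ keep $Y$ bounded, so LaSalle's principle applies to $(\mu,Y)$.

If $M=\nabla^2R$, identity (4) gives
$$\frac d{dt}\Big(R(\nu)-R(\mu)-\langle\nabla R(\mu),\nu-\mu\rangle+\frac{\|Y\|^2}{2\kappa}\Big)=-\langle Y,\nabla l(Y)\rangle.$$
On the limit set $Y\equiv0$, and hence $\mu=\nu$.

If $\mu$ is constant-speed, identity (5) gives $\dot Y\equiv0$ on the limit set. As in B.5, that set consists of stationary points, so it is $\{(\nu,0)\}$.

**Part (b).** By $C^1$ approximation, we may assume that $V$ is a trigonometric polynomial. Take $d+1$ copies of (10), with first modes $a_0,\dots,a_d$ and phases $\varphi_0=\varphi$, $\varphi_j=\varphi+\psi_j$.

We add finitely many auxiliary modes, each of the form
$$\dot z=-(1+iB)z+z_1z_2\qquad\text{or}\qquad\dot z=-(1+iB)z+z_1\bar z_2,$$
where $B\in\{0,1\}$ and $z_1,z_2$ are earlier modes.

Given $j$ and integers $n_0,\dots,n_d$ with sum zero, build a chain of such modes as follows. Start from $a_j^2$, multiply $n_k$ times by each $a_k$ with $n_k>0$, and then multiply $|n_k|$ times by each $\bar a_k$ with $n_k<0$. Detune only the last step. All frequenc in the chain are positive. Its last mode has frequency two and equilibrium value
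$$\frac{e^{2i\varphi_j}\,e^{i\sum_kn_k\varphi_k}}{1+iB}.$$
The enlarged system has a torus $\mathbb T^{d+1}$ of equilibria. Its linearization is block triangular, so this torus is normally attracting by Lemma 4.

Now add to the equation of $a_j$ a real linear combination of the terms $\eta z\bar a_j$, where $z$ ranges over these last modes. The system remains resonant. On the torus, the added term is $\eta e^{i\varphi_j}f_j(\psi)$. Here $f_j$ can be any complex trigonometric polynomial, because $1$ and $(1+i)^{-1}$ span $\mathbb C$ over $\mathbb R$.

To compute the slow flow, apply a forcing $f$ to the first equation of the linearization in B.4. The eliminated equations become
$$F_\pm(s)(\delta a\pm\delta\bar a)=f\pm\bar f.$$
The spectral projection is the residue of the resolvent at $s=0$. Its phase component is therefore $\operatorname{Im}f/F_-'(0)$, where $F_-'(0)$ is real and nonzero. The auxiliary modes do not affect this component, by triangularity.

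Choose $f_0=0$ and $f_j=iF_-'(0)V_j$. The slow-flow theorem gives a normally attracting torus on which
$$\dot\varphi=O(\eta^2),\qquad\dot\psi=\eta V(\psi)+O(\eta^2)\quad\text{in }C^1.$$
Fix $\eta$ so small that the flow map at time $S=1/\eta$ is $\delta/2$-close to $(\varphi,e^V\psi)$.

Apply Lemma 3 to this resonant system, and let $t_*=2\pi\lfloor S/(2\pi\varepsilon)\rfloor$. For small $\varepsilon$, persistence gives an attracting torus $\mathcal T$ for the GAN's time-$t_*$ map. It avoids $(\nu,0)$ and satisfies the required $C^1$ estimate.

For small $|t|$, the image of $\mathcal T$ under the time-$t$ flow lies in the isolating neighborhood and is invariant under the time-$t_*$ map. By maximality, it is contained in $\mathcal T$. Thus $\mathcal T$ is invariant and attracting for the flow itself.

**Part (c).** By properness, the preimage of $\mathcal T$ in $(X,Y)$-space is compact and asymptotically stable. Given a neighborhood $U$ of it, choose a smaller compact neighborhood $U'$ and a time $t_1>0$ with two properties: the flow from $U'$ stays in the interior of $U$, and it lies in the interior of $U'$ during $[t_1,t_1+1]$.

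With $1/\beta=\rho$, iteration (2) is a consistent one-step scheme for (3). As $\rho\to0$, it converges uniformly on $[0,t_1+1]$ for initial points in $U'$. For small $\rho$, the iterates therefore return to $U'$ after $\lceil t_1/\rho\rceil$ steps without leaving $U$. By induction, they stay in $U$ forever.

If $\mu(X^r)\to\nu$, the recursion
$$Y^{r+1}=(1-\rho\lambda)Y^r+\rho A(\mu(X^{r+1})-\nu)$$
forces $Y^r\to0$. This is impossible when $U$ is small, because $(\nu,0)\notin\mathcal T$. ∎

**Remark 2 (a single generator).** Let $\mu$ be autonomous. Suppose that at some output $\nu$ there are $u,w$ with $u^\top\Theta w=0$ and
$$T(u,w;u)\,\big(T(u,u;w)-2T(u,w;u)\big)>0.$$
Apply B.3.2 with $N=1$, giving the directions $\Theta u$ and $\Theta w$ the frequencies $1$ and $2$ and zero detuning. By (9), a real rescaling turns the averaged equations into
$$\dot a=-a+b\bar a,\qquad\dot b=-b+a^2,$$
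the damped explosive resonance familiar from wave theory. Its circle of equilibria has normal eigenvalues $1,-2,-3$. By persistence and the invariance argument in part (b), a weight-decay GAN on one copy of $\mu$ has an invariant circle in $(\mu,Y)$-space without rest points, and hence a periodic orbit. For the generator of Section 4.1, the displayed product is $64\cdot32>0$.
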